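# A Short Proof of the Guarantees of AMP and RAMP for Influence Maximization with a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Many influence maximization problems ask for several seed sets at once, and the rules that tie these sets together form a matroid. Huang et al. solve such problems with two algorithms. AMP is a deterministic $\big(1-(1+\epsilon)^{-1/\epsilon}\big)$-approximation for covering a sample of reverse reachable sets. RAMP chooses the sample size and obtains a $(1-1/e-\epsilon)$-approximation of the true objective with probability $1-\delta$. We give short proofs of both guarantees, with the same constants. Our proof for AMP uses only the matroid axioms and three one-line facts about a polynomial. It needs no exchange bijection, no random subsets and no convexity. For RAMP, we express both binomial tails through one monotone function. Its inverse justifies the stopping test, composing it twice gives the worst-case sample size, and composing it four times bounds the expected sample size.

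## 1 Introduction

Influence maximization (IM) asks which users of a social network should receive a message first so that it spreads as widely as possible [15]. In the classical version, the only restriction is the number of these users, called seeds. Platforms that run several campaigns face richer restrictions.

**Example 1 (Several campaigns).** A platform assigns influencers to $T$ campaigns, and nobody may serve two of them. A solution is a set of (user, campaign) pairs in which no user appears twice. These sets form a partition matroid. ∎

Huang et al. [13] study IM under a general matroid (IM-GM), where the usual greedy algorithm guarantees only half of the optimum. Their algorithms AMP and RAMP reach $1-1/e-\epsilon$ and scale to graphs with over a billion edges.

The analysis is much longer than the algorithms. The guarantee of AMP rests on nine auxiliary statements, five of which are used without proof. The guarantee of RAMP needs six more, and its expected sample size takes a further long calculation.

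We show that little of this is needed. Our contributions are the following.

- We prove the guarantee of AMP, for both of its search routines, with two short lemmas and no outside result (§4).
- We prove the guarantee of RAMP with one more lemma, which restates the Chernoff bounds (§5.1).
- We derive the expected sample size of RAMP from that same lemma (§5.2).

## 2 Preliminaries

We fix notation in §2.1 and state the problem in §2.2.

### 2.1 Terminology and Notations

**Notations.** We write $A+u$ for $A\cup\{u\}$ and $A-u$ for $A\setminus\{u\}$. The indicator vectors of an element $u$ and a set $A$ are $\mathbf 1_u$ and $\mathbf 1_A$.

**Matroids.** A matroid $\mathsf M=(U,\mathcal I)$ consists of a finite set $U$ and a nonempty family $\mathcal I$ of *independent* subsets of $U$. The family is closed under taking subsets and satisfies the *augmentation axiom*: if $A,I\in\mathcal I$ and $|A|<|I|$, then $A+u\in\mathcal I$ for some $u\in I\setminus A$.

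The largest independent sets are the *bases*. Their family is $\mathcal B$ and their size is $r$. In a *partition matroid*, $U$ is split into parts $U_l$ with capacities $k_l\le |U_l|$, and $I$ is independent when $|I\cap U_l|\le k_l$ for all $l$.

**Coverage.** For a finite collection $\mathcal R$ of subsets of $U$, repetitions allowed, $\Lambda_{\mathcal R}(S)$ is the number of $R\in\mathcal R$ that meet $S$.

### 2.2 Problem Formulation

The analysis in [13] uses the graph and the diffusion model only through the following property. For classical IM, it goes back to Borgs et al. [3].

**Definition 1 (IM-GM).** We are given a matroid $\mathsf M$, a constant $\kappa>0$, and independent samples of a random set $R\subseteq U$, called a *reverse reachable (RR) set*. The goal is to find $S\in\mathcal I$ maximizing
$$\sigma(S)=\kappa\cdot\Pr[R\cap S\ne\emptyset].$$

We let $S^*$ maximize $\sigma$ over $\mathcal I$, and we let $S^o$ maximize $\Lambda_{\mathcal R}$ over $\mathcal I$.

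## 3 Related Work

For a monotone submodular function over a matroid, Fisher et al. [11] proved that greedy attains $1/2$. Calinescu et al. [6] attained $1-1/e$ by rounding a fractional solution. Badanidiyuru and Vondrák [2] built that solution in $1/\epsilon$ passes, comparing each pass with the marginal values at its end. AMP combines this design with a deterministic form of swap rounding [7]. The coverage polynomial used below, and the fact that it can be rounded without loss, appear in Ageev and Sviridenko [1].

Other work simplifies the $1-1/e$ bound by changing the algorithm. Filmus and Ward [10] run local search on a reweighted coverage function. Buchbinder and Feldman [5] obtain the same constant as AMP at the local optima of an auxiliary function, and Terao [18] accelerates their method. The proof in [5] uses Brualdi's exchange bijection [4], tuned coefficients and a separate convergence argument. Ganz Rozenman et al. [12] avoid rounding with a Poisson process of swaps. Their guarantee holds in expectation, and it uses the same bijection and the multilinear extension. The results of [5, 12, 18] cover all monotone submodular functions, whereas IM-GM needs only coverage. None of them implies a guarantee for AMP, and we know of no analysis of AMP besides [13].

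Our proof takes several ideas from earlier work.

- The outline of §4, in which each pass contracts the gap and rounding loses nothing, is that of [13]. The bound in Eq. (3) also appears there, with a probabilistic proof.
- The charging in Lemma 1 is the textbook argument for the matroid greedy algorithm [9]. Related arguments handle decreasing marginal values in [11] and, for IM, in [8].
- Estimating a swap as a deletion followed by an insertion is standard in local search, for example in [5]. The symmetric exchange property is due to Brualdi [4], and we include a version of its usual proof.
- The confidence limits of RAMP come from OPIM-C [16]. The union bound over solutions and the form of the worst-case sample size come from IMM [17].

Our contribution is to show that these elementary arguments suffice for AMP, and to replace the three separate sampling analyses by compositions of one function.

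## 4 Element Selection

In this section, $\mathcal R$ is fixed and $m=1/\epsilon$ is a positive integer. We describe AMP in §4.1, treat its two phases in §4.2 and §4.3, and combine them in §4.4. All lemmas are proved in Appendix B.

### 4.1 Overview

**The algorithm.** For $\mathbf x\in[0,1]^U$, define
$$q_R(\mathbf x)=\prod_{u\in R}(1-\mathbf x[u]),\qquad F(\mathbf x)=\sum_{R\in\mathcal R}\big(1-q_R(\mathbf x)\big),\qquad g_u(\mathbf x)=\sum_{R\in\mathcal R:\,u\in R}q_{R-u}(\mathbf x).$$
Then $F(\mathbf 1_S)=\Lambda_{\mathcal R}(S)$. We call $g_u$ the *score* of $u$. The implementation in [13] stores each $q_R$ and obtains scores by dividing out one factor. Algorithm 1 is AMP with this bookkeeping left implicit. Ties and free choices may be resolved arbitrarily.

> **Algorithm 1: AMP$(\mathsf M,\mathcal R,\epsilon)$ [13]**
>
> **Search.** Set $\mathbf y\leftarrow\mathbf 0$. In pass $t=1,\dots,m$, start with $B_t=\emptyset$ and repeat the following step $r$ times: pick a candidate $u$ with the largest score $g_u(\mathbf y)$, add $u$ to $B_t$, and add $\epsilon$ to $\mathbf y[u]$.
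>
> - In AMPSearch, the candidates are all $u\notin B_t$ with $B_t+u\in\mathcal I$.
> - In AMPSearch-PM, for partition matroids, each step chooses a part with $|B_t\cap U_l|<k_l$. The candidates are the elements of $U_l\setminus B_t$.
>
> **Rounding.** For $t=1,\dots,m-1$, repeat the following while $B_t\ne B_{t+1}$. Take any $u\in B_t\setminus B_{t+1}$, and then $v\in B_{t+1}\setminus B_t$ such that $B_t-u+v$ and $B_{t+1}-v+u$ are bases.
>
> - If $g_u(\mathbf y)\ge g_v(\mathbf y)$, replace $v$ by $u$ in $B_{t+1}$ and move $\epsilon$ from $\mathbf y[v]$ to $\mathbf y[u]$.
> - Otherwise, replace $u$ by $v$ in $B_t$ and move $t\epsilon$ from $\mathbf y[u]$ to $\mathbf y[v]$.
>
> **Return** $S=B_m$.

**The existing proof.** Huang et al. view $F$ as an expectation over a random subset of $U$ and express its derivatives as expected marginal gains. They match each $B_t$ with $S^o$ through Brualdi's bijection and check that the matched elements were candidates. For rounding, they quote the convexity of $F$ along exchange directions.

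**Our proposal.** We use only three facts, each read off from the formulas. First, $F$ is affine in each coordinate, so for $s$ of either sign,
$$F(\mathbf x+s\mathbf 1_u)=F(\mathbf x)+s\,g_u(\mathbf x).\tag{1}$$
Second, raising coordinates shrinks every product:
$$0\le g_u(\mathbf y)\le g_u(\mathbf x)\qquad\text{if }\mathbf 0\le\mathbf x\le\mathbf y\le\mathbf 1_U.\tag{2}$$
Third, every $I\subseteq U$ satisfies
$$\Lambda_{\mathcal R}(I)-F(\mathbf x)\ \le\sum_{R:\,R\cap I\neq\emptyset}q_R(\mathbf x)\ \le\ \sum_{u\in I}\sum_{R\ni u}q_R(\mathbf x)\ \le\ \sum_{u\in I}g_u(\mathbf x).\tag{3}$$
The first step drops from $F$ the sets that miss $I$. The second counts each remaining set at least once, and the third uses $q_R\le q_{R-u}$.

### 4.2 Search

Each pass builds a base and raises each coordinate at most once, so $\mathbf y$ stays in $[0,1]^U$. Let $\mathbf x_t$ be its value after pass $t$, with $\mathbf x_0=\mathbf 0$.

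An independent set of size $i$ always contains a candidate for step $i$ of AMPSearch. Its elements can therefore be charged to the steps one at a time, without any exchange between bases. The same works within each part for AMPSearch-PM.

**Lemma 1.** *For both search routines, every pass $t$ and every $I\in\mathcal I$,*
$$F(\mathbf x_t)-F(\mathbf x_{t-1})\ \ge\ \epsilon\sum_{u\in I}g_u(\mathbf x_t).$$

### 4.3 Rounding

Each swap moves mass to an element whose score is at least as large. Removing the mass first can only increase that score, so the swap loses nothing.

**Lemma 2.** *The rounding phase is well defined and returns a base $S$ with $\Lambda_{\mathcal R}(S)\ge F(\mathbf x_m)$.*

### 4.4 Putting It Together

**Correctness.** Let $D_t=\Lambda_{\mathcal R}(S^o)-F(\mathbf x_t)$. Lemma 1 and Eq. (3), with $I=S^o$, give $D_{t-1}-D_t\ge\epsilon D_t$. Hence $D_m\le(1+\epsilon)^{-m}D_0$, that is,
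$$F(\mathbf x_m)\ge\alpha_m\,\Lambda_{\mathcal R}(S^o),\qquad\text{where }\alpha_m=1-(1+1/m)^{-m}.\tag{4}$$
Lemma 2 now yields the main theorem of [13].

**Theorem 1.** *With either search routine, AMP returns a base $S$ such that*
$$\Lambda_{\mathcal R}(S)\ \ge\ \Big(1-(1+\epsilon)^{-1/\epsilon}\Big)\Lambda_{\mathcal R}(S^o).$$

**Running time.** The algorithm is unchanged, so its running time is the same as in [13].

## 5 RR Set Generation Scheme

We now pass from the coverage of a sample to the objective $\sigma$. We prove that RAMP is correct in §5.1 and bound its sample size in §5.2.

### 5.1 RAMP

**The algorithm.** Let $0<\delta<1$ and $0<\epsilon<1-1/e$. For larger $\epsilon$ the guarantee is trivial. Put $\beta=1-1/e-\epsilon/2$, and let $m$ be the least positive integer with $\alpha_m\ge\beta$. Given a positive lower bound $\sigma_0\le\sigma(S^*)$, set
$$b=\ln\frac6\delta,\qquad b'=b+\ln|\mathcal B|,\qquad \theta_{max}=\frac{8\kappa\big(\beta\sqrt b+\sqrt{\beta b'}\big)^2}{\epsilon^2\sigma_0}.$$

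RAMP uses the sample sizes $\theta_i=2^{i-1}\theta_1$ for $i=1,\dots,i_{max}$. We allow any positive integers $\theta_1$ and $i_{max}$ with $\theta_{i_{max}}\ge\theta_{max}$ (see Appendix A). The stopping test uses $a=\ln(3i_{max}/\delta)$ and the functions
$$\mathrm{up}_a(z)=\Big(\sqrt{z+\tfrac a2}+\sqrt{\tfrac a2}\Big)^2,\qquad \mathrm{low}_a(z)=\Big(\sqrt{z+\tfrac{2a}9}-\sqrt{\tfrac a2}\Big)^2-\tfrac a{18}.$$
These are the bounds $\sigma^u$ and $\sigma^l$ of [13] without their common factor $\kappa/\theta_i$.

> **Algorithm 2: RAMP [13]**
>
> For $i=1,\dots,i_{max}$:
>
> 1. Grow two independent collections $\mathcal R_1,\mathcal R_2$ to $\theta_i$ RR sets each. Write $\Lambda_1,\Lambda_2$ for their coverage functions.
> 2. Compute $S\leftarrow\mathrm{AMP}(\mathsf M,\mathcal R_1,1/m)$ and an upper bound $\Lambda^u$ on $\Lambda_1(S^*)$.
> 3. Return $S$ if $\mathrm{low}_a(\Lambda_2(S))\ge(1-1/e-\epsilon)\,\mathrm{up}_a(\Lambda^u)$ or if $i=i_{max}$.

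All we need from step 2 is that $S$ is a base computed without looking at $\mathcal R_2$, and that
$$\Lambda_1(S^*)\le\Lambda^u\le\Lambda_1(S)/\beta.\tag{5}$$
The basic choice $\Lambda^u=\Lambda_1(S)/\beta$ satisfies Eq. (5) by Theorem 1. The tightened choice in [13] is the minimum of
$$|\mathcal R_1|,\qquad \frac{F(\mathbf x_m)}{\alpha_m},\qquad\text{and}\qquad F(\mathbf x_t)+\max_{I\in\mathcal I}\sum_{u\in I}\sum_{R\ni u}q_R(\mathbf x_t)\quad(0\le t\le m).$$
It also satisfies Eq. (5). Each term is at least $\Lambda_1(S^*)$, trivially or by Eqs. (3) and (4). The second term is at most $\Lambda_1(S)/\beta$ by Lemma 2.

**Main idea.** For $c>0$ and $z\ge0$, define
$$\ell_c(z)=\max\{0,\ z-\sqrt{2cz}\}.$$
This function is zero on $[0,2c]$ and strictly increasing on $[2c,\infty)$. Solving a quadratic in $\sqrt z$ shows that its inverse on $[2c,\infty)$ is $\mathrm{up}_c$. One application of it loses little:
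$$z-\sqrt{2cY}\ \le\ \ell_c(z)\ \le\ z\qquad\text{for }0\le z\le Y.\tag{6}$$
The same function bounds a count in terms of its mean and a mean in terms of its count. We can therefore go back and forth between the two by composition.

**Lemma 3.** *Let $X$ be binomial with mean $\mu$, and let $c>0$. Each of the following holds with probability at least $1-e^{-c}$:*

*(a) $X\ge\ell_c(\mu)$, and hence $\mathrm{up}_c(X)\ge\mu$;*

*(b) $\mu\ge\mathrm{low}_c(X)$, and hence $\mu\ge\ell_c(X)$.*

**Correctness.** Imagine that all $i_{max}$ iterations are carried out, so that we never condition on reaching one. In iteration $i$, write $\mu(A)=\theta_i\sigma(A)/\kappa$ and $\mu^*=\mu(S^*)$. For a fixed set $A$, the count $\Lambda_1(A)$ is binomial with mean $\mu(A)$. Given $S$, the count $\Lambda_2(S)$ is binomial with mean $\mu(S)$.

*Passing the test.* In every iteration, apply Lemma 3(a) to $\Lambda_1(S^*)$ and Lemma 3(b) to $\Lambda_2(S)$, both with $c=a$. The total failure probability is at most $2i_{max}e^{-a}=2\delta/3$. If nothing fails, any $S$ that passes the test satisfies
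$$\mu(S)\ge\mathrm{low}_a(\Lambda_2(S))\ge(1-1/e-\epsilon)\,\mathrm{up}_a(\Lambda^u)\ge(1-1/e-\epsilon)\,\mu^*.$$

*The last iteration.* Apply Lemma 3(a) to $\Lambda_1(S^*)$ with $c=b$. Apply Lemma 3(b) to $\Lambda_1(B)$ for every base $B$, with $c=b'$. The total failure probability is at most $e^{-b}+|\mathcal B|e^{-b'}=\delta/3$. If nothing fails, Eqs. (5) and (6) give
$$\mu(S)\ \ge\ \ell_{b'}(\Lambda_1(S))\ \ge\ \ell_{b'}\big(\beta\,\ell_b(\mu^*)\big)\ \ge\ \beta\mu^*-\sqrt{2\mu^*}\,\big(\beta\sqrt b+\sqrt{\beta b'}\big).$$
Since $\theta_{i_{max}}\ge\theta_{max}$, we have $\beta\sqrt b+\sqrt{\beta b'}\le\epsilon\sqrt{\mu^*/8}$. The right-hand side is therefore at least $(\beta-\epsilon/2)\mu^*=(1-1/e-\epsilon)\mu^*$.

The two failure probabilities add up to at most $\delta$, which proves the second theorem of [13].

**Theorem 2.** *With probability at least $1-\delta$, the base $S$ returned by RAMP satisfies $\sigma(S)\ge(1-1/e-\epsilon)\,\sigma(S^*)$.*

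### 5.2 Time Complexity Analysis

The cost of RAMP is governed by the number of RR sets it draws. The two sides of the stopping test are linked by four applications of $\ell_c$, so the test succeeds once these four losses are small.

**Lemma 4.** *The expected number of RR sets generated by RAMP is*
$$O\!\left(\theta_1+\frac{\kappa\,\big(\ln|\mathcal B|+\ln(3i_{max}/\delta)\big)}{\epsilon^2\,\sigma(S^*)}\right).$$

This is the estimate behind the time bounds of [13], with the contributions of $\theta_1$ and $\ln i_{max}$ made explicit. Theorems 1 and 2 do not depend on it.

## 6 Conclusions

The guarantee of AMP follows from the augmentation axiom and three elementary facts about the coverage polynomial. The stopping test, the worst-case sample size and the expected sample size of RAMP all follow from one two-sided tail bound. The only outside result we use is the Chernoff bound for binomial variables.

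## References

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8(3), 2004.

[2] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[4] R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1(2), 1969.

[5] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024. arXiv:2408.03583.

[6] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6), 2011.

[7] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

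[8] N. Du, Y. Liang, M. F. Balcan, and L. Song. Budgeted influence maximization for multiple products. arXiv:1312.2164, 2013.

[9] J. Edmonds. Matroids and the greedy algorithm. *Math. Program.* 1, 1971.

[10] Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. *STACS*, 2012.

[11] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Program. Study* 8, 1978.

[12] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[13] Y. Huang, S. Zhang, L. V. S. Lakshmanan, W. Lin, X. Xiao, and B. Tang. Efficient and effective algorithms for a family of influence maximization problems with a matroid constraint. *PVLDB* 18(2):117–129. Technical report arXiv:2410.16603, 2024.

[14] S. Janson, T. Łuczak, and A. Ruciński. *Random Graphs*. Wiley, 2000.

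[15] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[16] J. Tang, X. Tang, X. Xiao, and J. Yuan. Online processing algorithms for influence maximization. *SIGMOD*, 2018.

[17] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. *SIGMOD*, 2015.

[18] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

## A Note on Huang et al.'s Sampling Schedule

The description of RAMP in [13] and its correctness proof both take the last iteration to use $\theta_{max}$ RR sets. This is our condition $\theta_{i_{max}}\ge\theta_{max}$. The pseudocode in the technical report sets $i_{max}=\ln\kappa$ and $\theta_1=\lceil\theta_{max}/2^{i_{max}}\rceil$, which can leave the last iteration one doubling short. Rounding $i_{max}$ up to a positive integer and using the exponent $i_{max}-1$ makes it agree with the description.

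## B Proofs

### B.1 Proofs for Results in Section 4

**Proof of Lemma 1.** Let $\gamma_i\ge0$ be the score of the $i$-th pick of the pass at the moment it is picked. By Eq. (1), the pass increases $F$ by $\epsilon(\gamma_1+\dots+\gamma_r)$.

Consider AMPSearch, and let $i=|I|\ge1$. Just before step $i$, the set $B_t$ has $i-1$ elements. By augmentation, some $u\in I$ is a candidate in that step. Its score is then at most $\gamma_i$, so $g_u(\mathbf x_t)\le\gamma_i$ by Eq. (2). Deleting $u$ from $I$ and repeating gives $\sum_{u\in I}g_u(\mathbf x_t)\le\gamma_1+\dots+\gamma_r$.

For AMPSearch-PM, apply the same argument to $I\cap U_l$ and the $k_l$ steps that choose $U_l$. Before the $i$-th such step, only $i-1$ elements of $U_l$ have been picked, so any $i$ elements of $U_l$ include a candidate. Now sum over $l$. ∎

**Proof of Lemma 2.** *A partner exists.* Let $B,B'$ be bases and let $u\in B\setminus B'$. Let $X$ be the set of $v\in B'$ for which $B-u+v$ is not a base. It contains $B\cap B'$.

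Augment $X$ from $B$ to a base $Z$. Some element of $Z\setminus(B-u)\subseteq X+u$ augments $B-u$, and no element of $X$ does. Hence $u\in Z$, so $X+u$ is independent. Augmenting $X+u$ from $B'$ gives a base $B'-v+u$ with $v\in B'\setminus X$. Thus $v\notin B$, and $B-u+v$ is a base too.

*The phase ends at $\mathbf 1_S$.* Both kinds of swap preserve the identity
$$\mathbf y=t\epsilon\,\mathbf 1_{B_t}+\epsilon\sum_{j>t}\mathbf 1_{B_j},$$
so $\mathbf y$ stays in $[0,1]^U$. Each swap reduces $|B_t\setminus B_{t+1}|$ by one. Once $B_t=B_{t+1}$, the identity holds for $t+1$. At the end, $\mathbf y=\mathbf 1_{B_m}=\mathbf 1_S$.

*No swap decreases $F$.* Name the two elements so that mass $s$ moves from $v$ to $u$. Then $g_u(\mathbf y)\ge g_v(\mathbf y)$. Applying Eq. (1) twice and then Eq. (2),
$$F(\mathbf y-s\mathbf 1_v+s\mathbf 1_u)-F(\mathbf y)=s\big(g_u(\mathbf y-s\mathbf 1_v)-g_v(\mathbf y)\big)\ge s\big(g_u(\mathbf y)-g_v(\mathbf y)\big)\ge0.$$
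Hence $\Lambda_{\mathcal R}(S)=F(\mathbf 1_S)\ge F(\mathbf x_m)$. ∎

### B.2 Proofs for Results in Section 5

We use the Chernoff bounds in the following form [14, Theorem 2.1]. If $X$ is binomial with mean $\mu>0$ and $d\ge0$, then
$$\Pr[X\le\mu-d]\le\exp\Big(-\frac{d^2}{2\mu}\Big),\qquad \Pr[X\ge\mu+d]\le\exp\Big(-\frac{d^2}{2\mu+2d/3}\Big).$$

**Proof of Lemma 3.** If $\mu=0$, then $X=0$ and both claims hold. Let $\mu>0$. Part (a) is the first bound with $d=\sqrt{2c\mu}$, together with $X\ge0$.

For part (b), expanding the square gives
$$\mathrm{low}_c(z)=z+\tfrac{2c}3-\sqrt{2cz+\tfrac{4c^2}9}\ \ge\ z-\sqrt{2cz}.\tag{7}$$
Suppose $\mathrm{low}_c(X)>\mu$, and put $d=X-\mu$. Then $d+2c/3>\sqrt{2cX+4c^2/9}$, so $d>0$. Squaring gives $d^2>c(2\mu+2d/3)$. Thus $X-\mu$ exceeds the positive root of $d^2=c(2\mu+2d/3)$. By the second bound, this has probability at most $e^{-c}$.

Finally, Eq. (7) and $\mu\ge0$ show that $\mu\ge\mathrm{low}_c(X)$ implies $\mu\ge\ell_c(X)$. ∎

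**Proof of Lemma 4.** Put $c_0=a+\ln(|\mathcal B|+2)$. Consider an iteration in which $c:=\epsilon^2\mu^*/256$ is at least $c_0$. Write $\ell$ for $\ell_c$ and $\ell^k$ for its $k$-fold composition.

Apply Lemma 3(a) to $\Lambda_1(S^*)$ and $\Lambda_2(S)$, and Lemma 3(b) to $\Lambda_1(B)$ for every base $B$. The total failure probability is at most $(|\mathcal B|+2)e^{-c}$. Suppose nothing fails, and let $Y=\mathrm{up}_a(\Lambda^u)$. Then $\Lambda^u=\ell_a(Y)\ge\ell(Y)$, so Eqs. (5) and (6) give
$$\ell(\Lambda_2(S))\ \ge\ \ell^2(\mu(S))\ \ge\ \ell^3(\Lambda_1(S))\ \ge\ \ell^3\big(\beta\,\ell(Y)\big)\ \ge\ \beta Y-4\sqrt{2cY}.$$
Also $Y\ge\Lambda_1(S^*)\ge\ell(\mu^*)\ge\mu^*/2=128c/\epsilon^2$, so $4\sqrt{2cY}\le\epsilon Y/2$. Therefore $\ell(\Lambda_2(S))\ge(1-1/e-\epsilon)Y>0$. By Eq. (7) and $a\le c$, we have $\mathrm{low}_a\ge\ell$ wherever $\ell$ is positive. So the test is passed.

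The condition $c\ge c_0$ says that $\theta_i\ge\theta':=256\,\kappa c_0/(\epsilon^2\sigma(S^*))$. If no iteration satisfies it, RAMP draws fewer than $2\theta'$ sets. Otherwise let $j$ be the first iteration that does, so that $\theta_j\le\max\{\theta_1,2\theta'\}$. For $k\ge0$, the test in iteration $j+k$ fails with probability at most
$$(|\mathcal B|+2)\,e^{-2^kc_0}\le e^{-2^ka}\le3^{-(k+1)}.$$
Iteration $j+k$ is thus reached with probability at most $3^{-k}$. The expected number of RR sets is at most
$$\sum_{k\ge0}2\cdot2^k\theta_j\cdot3^{-k}=6\theta_j=O(\theta_1+\theta').\qquad∎$$
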